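# Optimal grid size for change-point detection in one-jump PDMPs with separated modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar piecewise deterministic Markov process changes mode once, at a hidden time, and is measured with noise at $N$ dates. Cleynen and de Saporta approximate the value of the detection problem on grids of $L$ filters, with an error bound that decays logarithmically in $L$ and grows exponentially in $N$. For analytic signals and noise density, and separated modes, we obtain the error $CN\exp(-c\sqrt{\log L})$, both for the value and for the cost of an explicit $L$-state detector. More precisely, accuracy $\epsilon$ is reached with $\log L=O(\ell\min\{N,\ell\})$, where $\ell=\log(N/\epsilon)$. For a linear drift in Gaussian noise on a fixed time interval, with a Weibull change time, every $\epsilon$-optimal finite-state detector needs this order when $N$ is large and $\epsilon\le N^{-C}$. In the same range, if analyticity is weakened to Lipschitz regularity, the worst-case order becomes $\ell\min\{N,(\ell N^2)^{1/3}\}$.

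## 1 Introduction

A piecewise deterministic Markov process (PDMP) moves along a flow selected by a discrete mode, and the mode changes at random times [3]. In reliability or medical follow-up, a change of mode signals a failure or a relapse, and it must be inferred from noisy measurements at regular dates. This paper determines how large a finite model has to be to solve such a detection problem to a given accuracy.

Cleynen and de Saporta [1] treat the case of one jump and $N$ observations. Following [13, 4], they quantize the hidden state on $N_\Omega$ points and then the filter on $N_\Gamma$ points. Their main result bounds the error on the value by $O(N_\Omega^{-1}+N_\Gamma^{-1/N_\Omega})$, with constants exponential in $N$ and under a positive lower bound on the noise density. Even for fixed $N$, this bound requires $\log N_\Gamma$ of order $\epsilon^{-1}\log(1/\epsilon)$ for accuracy $\epsilon$. The performance of their stopping strategy is left open. The method is extended to impulse control in [2].

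Two other finite approximations are standard. One may quantize the observations, see e.g. [5], and remember all of them. One may also remember only a recent window, as in [9, 11, 12]. With $\ell=\log(N/\epsilon)$ and a fixed time interval, the first method gives $\log N_\Gamma=O(N\ell)$, and the second gives $O(N^{2/3}\ell^{4/3})$ for separated modes. We recover both bounds below. Finite-state controllers for discounted problems are studied in [10].

Randomized simulation estimates the value without producing a finite model. Its cost is close to $\epsilon^{-2}$ for fixed $N$ in [17], which is faster than our scheme in that regime. In [6] the cost is polynomial in $N$ for fixed $\epsilon$, but at least exponential in $1/\epsilon$.

We prove three results.

- For analytic data and separated modes, $\log N_\Gamma=O(\ell\min\{N,\ell\})$ suffices, uniformly in the jump intensity and in bounded observation steps. The scheme is deterministic, has cost quasi-polynomial in $N/\epsilon$, and yields an $\epsilon$-optimal strategy. No lower bound on the noise density is used.
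- This order is necessary for every finite-state detector in one fixed Gaussian model, for all large $N$ and all $\epsilon\le N^{-C}$.
- Analyticity cannot be dropped. In the same range, one suitably placed kink in the link function makes the window bound optimal.

The main tool for the upper bound is Carathéodory reduction of a measure with prescribed moments, used for cubature by Litterer and Lyons [14]. We measure its error against the cost vectors of Smallwood and Sondik [16], as in value-directed approximation [15]. The lower bound counts memory states at a single date, as is usual in communication complexity. Its main step shows that the unknown stopping boundary is sensitive to many independent perturbations of the past.

Section 2 describes the model. Section 3 presents the scheme and states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

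## 2 Model and problem setting

### 2.1 Continuous-time PDMP model

We use the model of [1]. Each mode $i\in\mathcal M=\{0,\dots,d\}$ has a semiflow $\Phi_i$ on a real interval. The process starts at $x_0$ in mode $0$. It jumps at a time $T$ with $\mathbb P(T>t)=\exp(-\int_0^t\lambda)$, where $\lambda$ is locally integrable. The new mode $I\in\{1,\dots,d\}$ has law $\pi$ and is independent of $T$. The position is
$$x_t=\Phi_0(x_0,t)\quad(t<T),\qquad x_t=\Phi_I(\Phi_0(x_0,T),t-T)\quad(t\ge T).$$
One observes
$$Y_n=F(x_{n\delta})+\xi_n,\qquad 1\le n\le N,$$
where the $\xi_n$ are i.i.d. with density $f$ and independent of $(T,I)$.

Set $H=N\delta$ and $G_i(x,s)=F(\Phi_i(x,s))$. Let $\mathbb K$ be a nondegenerate compact interval containing $x_t$ for all $t\le H$ and all values of $(T,I)$.

### 2.2 Examples

Fix $H,v,\sigma,\lambda_0>0$ and $\nu\ge0$. Take $d=1$, $x_0=0$, $\delta=H/N$, and
$$\Phi_0(x,s)=x,\qquad \Phi_1(x,s)=x+vs,\qquad \lambda(t)=\lambda_0t^\nu,\qquad \xi_n\sim\mathcal N(0,\sigma^2).$$
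The *ramp* is this model with $F(x)=x$. A *bent ramp* is this model with $F(x)=x+(x-x_*)_+$ for some $x_*>0$.

### 2.3 Optimal stopping problem under partial observations

A strategy consists of a stopping time $\tau\in\{0,\dots,N+1\}$ of the observations and a mode $\iota\ge1$ chosen at date $\tau$. The value $N+1$ means that no alarm is raised. Each date $n<\tau$ with $T\le n\delta$ costs $\beta\delta$. If $\tau\le N$, one also pays $\alpha$ when $T>\tau\delta$, and $\gamma_{I\iota}$ when $T\le\tau\delta$ and $\iota\ne I$. Here $\alpha,\beta>0$ and $\gamma_{ij}\ge0$.

We write $J$ for the expected cost and $V=\inf J$. A strategy is $\epsilon$-optimal if $J\le V+\epsilon$.

**Definition 2.1.** An *$L$-state detector* has a memory with at most $L$ values at each date, and a fixed initial value. The memory at date $n$ is a measurable function of $n$, the previous memory and $Y_n$. The decision at date $n$ is a function of $n$ and the current memory.

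## 3 Numerical approximation of the value function

### 3.1 Notation and assumptions

Let $\Lambda\ge1$ and $0<\kappa\le1$.

**(A1) Lipschitz regularity.** One has $\mathbb K\subset[-\Lambda,\Lambda]$ and $\delta\le\Lambda$. On $\mathbb K\times[0,H]$, each $G_i$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz in each variable, and $\Phi_i$ is $\Lambda$-Lipschitz in time. The total variation of $f$ and $\mathbb E|\xi_1|$ are at most $\Lambda$.

**(A2) Analyticity.** For $s\le H$, each $G_i(\cdot,s)$ extends holomorphically to the complex $\Lambda^{-1}$-neighbourhood of $\mathbb K$, with derivative bounded by $\Lambda$. The density $f$ extends holomorphically to the strip $|\operatorname{Im}z|<\Lambda^{-1}$, and
$$\int_{\mathbb R}|f(y+\mathrm iz)|\,dy\le e^{\Lambda z^2}\qquad\text{for real }|z|<\Lambda^{-1}.$$

**(A3) Separation of the modes.** Let $i\ne j$ in $\mathcal M$, and let $b$ be an integer in $[1/\kappa,N]$. If $x,x'\in\mathbb K$ are within $4\Lambda b\delta$ of the same point $\Phi_0(x_0,t)$, $t\le H$, then
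$$\frac1b\sum_{k=1}^b|G_i(x,k\delta)-G_j(x',k\delta)|^2\ge\kappa^2\min\{b\delta,1\}^2.$$

In Sections 3.2–3.4 and 4, the positive constants $c,C$ depend only on $\Lambda$, $\kappa$, $d$ and the costs. Under (A1), the cost of any trajectory is at most some $B\le CN$.

**Examples.** Gaussian noise satisfies (A2), the integral being $e^{z^2/2\sigma^2}$. Truncated Gaussian noise satisfies (A1) but not (A2).

For fixed $H$ and $C^1$ functions $G_i$, two conditions imply (A3) uniformly in $N$:

- the slopes $\partial_sG_i(x,0)$ are pairwise distinct along the pre-change trajectory;
- no difference $G_i(x,\cdot)-G_j(x',\cdot)$ with $i\ne j$ vanishes identically near $0$.

Indeed, for small $b\delta$ the difference has slope bounded away from zero, so its empirical variance is at least $c\delta^2(b^2-1)$. For the other values of $b\delta$, the sum is within $O(1/b)$ of an integral that is bounded below by compactness.

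Hence the ramp satisfies (A1–3) uniformly in $N$. The same variance bound shows that bent ramps satisfy (A1) and (A3) uniformly in $N$ and $x_*$.

With Gaussian noise and the parameters simulated in [1], (A1–3) hold for its Model 1.a (with either link) and Model 1.b. They hold for its Model 2.b after subtracting the known sinusoid. Its Model 2.a, with the phase as position, satisfies (A1–2), but its slopes coincide at the extrema of the sinusoid.

### 3.2 First discretization

Fix integers $b,Q\ge1$ and set $r=\min\{b\delta,1\}$. *Block* $j\ge1$ is the time interval $((j-1)b\delta,jb\delta]$. A jump in block $j$ *expires* at date $(j+2)b$.

Let $J^b$ be the expected cost when all costs from the expiry date onwards are waived, and let $V^b=\inf J^b$. Then $J^b\le J$, with equality if $3b>N$.

Next, round $T$ up to a multiple $\bar T$ of $\delta/Q$. Partition $[-Q,Q)$ into intervals of length $1/Q$, and add one cell for the rest of the line. The *letter* of an observation is its cell, so there are $2Q^2+1$ letters. Let $\bar J$ be the cost $J^b$ in the model with jump time $\bar T$. Let $\bar V$ be its minimum over strategies that read only the letters.

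**Proposition 3.1.** *Under (A1), $|\bar V-V^b|\le CN^2/Q$. Moreover $|\bar J-J^b|\le CN^2/Q$ for every strategy.*

This defines a finite hidden Markov model with killing. Its state space $\Omega_n$ consists of a state $0$ (no jump yet) and the unexpired values $(t,i)$ of $(\bar T,I)$ with $t\le n\delta$. Between dates $n$ and $n+1$, state $0$ moves to $(t,i)$, $n\delta<t\le(n+1)\delta$, with probability $\pi_i\mathbb P(\bar T=t\mid T>n\delta)$. A state $(t,i)$ stays unchanged until it expires, and is then killed.

For a subprobability measure $\theta$ on $\Omega_n$, let $p_n(y|\theta)$ be the mass of the event that the chain survives to date $n+1$ and emits the letter $y$. Let $\Psi_n(\theta,y)$ be the law of the new state given this event, or the zero measure if $p_n(y|\theta)=0$.

### 3.3 Second discretization

Group the states $(t,i)\in\Omega_n$ by mode and by block. There are at most $3d$ groups, and each state determines a position $x$ at date $n$.

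Fix an integer $K\ge1$. The *reduction* $\Pi_n\theta$ of a measure $\theta$ is obtained in two steps.

1. In each group, replace $\theta$ by a nonnegative measure on at most $K+1$ states of that group, with the same integrals of $1,x,\dots,x^K$. It exists by Carathéodory's theorem for cones and is found by Gaussian elimination.
2. Round all weights down to multiples of $1/Q$.

The result has at most $N_\Omega=3d(K+1)+1$ atoms. Unlike in [1], their locations depend on $\theta$. We also allow the choice *without reduction*, $\Pi_n=\mathrm{id}$.

Let $\theta_0$ be the unit mass at state $0$. Define $\Gamma_0=\{\theta_0\}$ and
$$\Gamma_{n+1}=\{\Pi_{n+1}\Psi_n(\theta,y):\ \theta\in\Gamma_n,\ y\text{ a letter}\},\qquad N_\Gamma=\max_{n\le N}|\Gamma_n|.$$
Write $\mathsf c$ for the running cost and $\mathsf C_j$ for the cost of announcing mode $j$, as functions of the state. On $\Gamma_n$, set
$$\hat v_n(\theta)=\min\Big\{\min_{j\ge1}\theta(\mathsf C_j),\ \theta(\mathsf c)+\sum_yp_n(y|\theta)\,\hat v_{n+1}\big(\Pi_{n+1}\Psi_n(\theta,y)\big)\Big\},\tag{1}$$
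where the sum is omitted for $n=N$.

The approximate value is $\hat V=\hat v_0(\theta_0)$. The *grid rule* is the $N_\Gamma$-state detector that updates its memory by $\Pi_{n+1}\Psi_n$ and takes a minimizing decision in (1).

**Proposition 3.2.** *Without reduction, $\hat V=\bar V=\bar J(\text{grid rule})$. With reduction and under (A1–2), for every $s\in(0,1]$ these three numbers differ by at most*
$$CN^2\Big(s^{-1}e^{s^2br^2-csK}+K/Q\Big).$$

### 3.4 Construction of a stopping strategy

The grid rule ignores expired jumps. A small second detector makes this harmless.

**Proposition 3.3.** *Assume (A1), (A3) and $1/\kappa\le b\le N/3$. There is a detector with at most $(2N)^C$ states, called the safeguard, with the following property. Run it alongside any strategy and follow whichever stops first, giving ties to the safeguard. Then*
$$J(\text{combined strategy})\le J^b(\text{strategy})+CN^2e^{-cbr^2}.$$

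Our detector is the grid rule, combined with the safeguard when $3b\le N$. Let $L\ge N_\Gamma$ be its number of states.

**Theorem 3.4.** *Assume (A1). Let $0<\epsilon\le1/2$ and $\ell=\log(N/\epsilon)$. The parameters can be chosen so that $|\hat V-V|\le\epsilon$, the detector is $\epsilon$-optimal, and*
$$\log L\le C\,\ell\,\min\{N,\mathsf D\},\qquad
\mathsf D=\begin{cases}
N&\text{under (A1)},\\
\sqrt{N\ell}&\text{under (A1), (A2)},\\
\ell+(\ell/\delta^2)^{1/3}&\text{under (A1), (A3)},\\
\ell&\text{under (A1), (A2), (A3)}.
\end{cases}$$
*Given the probabilities and positions of the finite model, $\hat V$ and the grid rule are computed in at most $L(N/\epsilon)^C$ arithmetic operations.*

Under (A1–3), a budget of $L$ states therefore gives the error $CN\exp(-c\sqrt{\log L})$.

### 3.5 Optimality of the grid size

**Theorem 3.5.** *Fix the parameters of Section 2.2 and the costs $\alpha,\beta$. There is a constant $C$ such that the following holds for all $N\ge C$ and $0<\epsilon\le N^{-C}$, with $\ell=\log(N/\epsilon)$.*

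*(i) For the ramp, every $\epsilon$-optimal $L$-state detector satisfies*
$$\log L\ge C^{-1}\ell\min\{N,\ell\}.$$

*(ii) There is a bent ramp, with $x_*$ depending on $N$ and $\epsilon$, for which every $\epsilon$-optimal $L$-state detector satisfies*
$$\log L\ge C^{-1}\ell\min\{N,(\ell N^2)^{1/3}\}.$$

Since $\delta=H/N$, these bounds match the last two cases of Theorem 3.4 up to constant factors.

## 4 Convergence of the approximations

### 4.1 Comparison with the finite model

**Proof of Proposition 3.1.** Rounding $T$ changes neither its block nor the mode at any observation date. It changes each signal $F(x_{n\delta})$ by at most $(\Lambda^2+\Lambda)\delta/Q$. Since $\|f(\cdot-z)-f(\cdot-z')\|_1\le\Lambda|z-z'|$, the law of the observations given $(T,I)$ changes by at most $CN/Q$ in $L^1$. This proves the second claim.

Given a letter, draw a uniform point of its cell, or of $[0,1]$ for the outer cell. Given the hidden state, the density of this point differs in $L^1$ from that of the observation by at most $\Lambda/Q+2\mathbb P(\Lambda+|\xi_1|\ge Q)\le C/Q$. Thus a randomized strategy reading only letters imitates any strategy up to a cost $CBN/Q$. Randomization does not lower $\bar V$, and the first claim follows. ∎

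### 4.2 Regularity of the cost vectors

Consider a strategy of the finite model that starts at date $n$ and reads only later letters. Its *cost vector* $a:\Omega_n\to[0,B]$ gives its expected remaining cost from each state.

**Lemma 4.1.** *Under (A1–2), for every cost vector $a$, subprobability measure $\theta$ and $s\in(0,1]$,*
$$|(\Pi_n\theta)(a)-\theta(a)|\le\mathsf e:=CB\big(s^{-1}e^{s^2br^2-csK}+K/Q\big).$$

**Proof.** Fix a group, of mode $i$. Its positions lie in the interval $E$ of points of $\mathbb K$ within $6\Lambda b\delta$ of $\Phi_0(x_0,n\delta)$. The half-length of $E$ is at most $6\Lambda r$. All states of the group expire together, so on this group
$$a=a(x)=\int_{\mathbb R^j}g(y)\prod_{k=1}^jf\big(y_k-G_i(x,k\delta)\big)\,dy$$
for some $j\le\min\{3b,N\}$ and some function $0\le g\le B$.

For complex $x$ within $\Lambda^{-2}$ of $\mathbb K$, one has $|\operatorname{Im}G_i(x,k\delta)|\le\Lambda|\operatorname{Im}x|$. By (A2), the integrand is holomorphic in $x$ and has $L^1$ norm at most $B\exp(3b\Lambda^3|\operatorname{Im}x|^2)$. The mean value inequality gives local integrable majorants. Hence $a$ is holomorphic there and obeys the same bound.

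Take the Bernstein ellipse of $E$ with parameter $\varrho=1+s/(12\Lambda^3)$. It lies within $sr/(2\Lambda^2)$ of $E$, so $|a|\le Be^{s^2br^2}$ inside it. By Bernstein's theorem [18, Theorem 8.2], a function holomorphic and bounded by $B'$ in this ellipse is uniformly within $2B'\varrho^{-K}/(\varrho-1)$ of a polynomial of degree $K$ on $E$.

The first step of the reduction preserves the integral of this polynomial and the mass of the group. This gives the first term of $\mathsf e$. The second step removes mass at most $N_\Omega/Q$, which gives the second term. ∎

**Proof of Proposition 3.2.** Let $\bar v_n(\theta)=\min_a\theta(a)$, the minimum being over cost vectors. By dynamic programming, $\bar v_n$ satisfies (1) without reduction, and the minimizing rule is optimal. This proves the first claim.

Lemma 4.1 gives $|\bar v_n(\Pi_n\theta)-\bar v_n(\theta)|\le\mathsf e$. Since $\sum_yp_n(y|\theta)\le1$, backward induction yields $|\hat v_n-\bar v_n|\le(N-n)\mathsf e$ on $\Gamma_n$.

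Let $a_{n,\theta}$ be the cost vector of the grid rule started with memory $\theta\in\Gamma_n$. If the rule stops at once, or if $n=N$, then $\theta(a_{n,\theta})=\hat v_n(\theta)$. Otherwise, with $\theta_y=\Psi_n(\theta,y)$ and $\theta'_y=\Pi_{n+1}\theta_y$,
$$\theta(a_{n,\theta})=\theta(\mathsf c)+\sum_yp_n(y|\theta)\,\theta_y(a_{n+1,\theta'_y}).$$
Replacing the measure $\theta_y$ by $\theta'_y$ changes this by at most $\mathsf e$. Backward induction gives $|\theta(a_{n,\theta})-\hat v_n(\theta)|\le(N-n)\mathsf e$. Take $n=0$. ∎

### 4.3 The safeguard

**Proof of Proposition 3.3.** Let $\psi(z)=\mathbb E\tanh(z+\xi_1)$. Since $\mathbb P(|\xi_1|\le2\Lambda)\ge1/2$, one has $c\le\psi'\le1$ on $[-\Lambda,\Lambda]$. Set $w(i,x)=(\psi(G_i(x,k\delta)))_{1\le k\le b}$.

Fix a complete block. Let $E$ be the set of points of $\mathbb K$ within $4\Lambda b\delta$ of the pre-change position at the start of the block. By (A3), for $x,x'\in E$ and $i\ne j$,
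$$|w(i,x)-w(j,x')|\ge\Delta:=cr\sqrt b$$
in Euclidean norm. The length of $E$ is at most $8\Lambda r$, and $w(i,\cdot)$ is $\Lambda\sqrt b$-Lipschitz. We can therefore choose at most $C$ of these vectors, called templates, so that each $w(i,x)$, $x\in E$, is within $\Delta/4$ of a template of mode $i$.

Let $X$ be the vector of the values $\tanh Y_k$ in the block. For each template, the safeguard accumulates its squared distance to $X$, rounding each summand to a multiple of $1/b$. The verdict of the block is the mode of a template with smallest total. After two consecutive nonzero verdicts, the safeguard stops and announces the second. It needs at most $(4b^2+1)^C(d+1)^2$ states.

Condition on $(T,I)$, with $T$ in block $j$. Consider a block before $j$, or one of the blocks $j+1$, $j+2$. Then $w=\mathbb EX$ equals $w(i,x)$ for the current mode $i$ and some $x\in E$. Let $w_1$ be a nearest template of mode $i$, and $w_2$ any template of another mode. Then
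$$|X-w_2|^2-|X-w_1|^2\ge\tfrac{15}{16}|w-w_2|^2+2\langle X-w,w_1-w_2\rangle,$$
and $|w_1-w_2|\le\frac54|w-w_2|$. By Hoeffding's inequality, the left side exceeds $\Delta^2/2$ except with probability $e^{-c\Delta^2}$. Rounding changes it by at most $2$. So all these verdicts are correct except with probability $CNe^{-cbr^2}$; this bound is trivial if $\Delta^2\le4$.

On that event, the safeguard does not stop before date $(j+1)b$, and it can only announce the correct mode. It stops by the expiry date $(j+2)b$ if that date is at most $N$. Hence every cost paid by the combined strategy is also counted in $J^b$ for the original strategy. On the complement, the cost is at most $B$. ∎

### 4.4 Proof of Theorem 3.4

Take $Q=\lceil(N/\epsilon)^{C_2}\rceil$, where the large constant $C_2$ is chosen last.

If (A3) is not assumed, take $b=N$, so that $J^b=J$. Under (A3), take the least integer $b\ge1/\kappa$ with $br^2\ge C_1\ell$, where $C_1$ is large. The quantity $b\min\{b\delta,1\}^2$ grows by a factor at most $8$ between consecutive integers. Therefore
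$$br^2\le C\ell,\qquad b\le C\big(\ell+(\ell/\delta^2)^{1/3}\big).$$
If $3b\le N$, the error in Proposition 3.3 is at most $\epsilon/4$. In all cases $V^b\le V\le V^b+\epsilon/4$.

One always has $N_\Gamma\le(2Q^2+1)^N$. If (A2) is not assumed, use no reduction. Every state of $\Omega_n$ was in mode $0$ up to date $n-3b$, so the letters up to that date contribute a common factor to all likelihoods. The filter is thus either zero or determined by the last $3b$ letters. This gives $N_\Gamma\le(2Q^2+1)^{3b}+1$.

Under (A2), use the reduction with $K=\lceil C\ell/s\rceil$. Take $s=1$ if (A3) is assumed, and $s=\min\{1,\sqrt{\ell/N}\}$ otherwise. In both cases $s^2br^2\le C\ell$, so the error in Proposition 3.2 can be made at most $\epsilon/4$. Counting atoms and weights gives
$$N_\Gamma\le\big((dNQ+1)(Q+1)\big)^{N_\Omega}\le e^{C\ell K}.$$

Make both errors in Proposition 3.1 at most $\epsilon/4$. Adding the errors proves the two accuracy claims. The safeguard adds at most $C\ell$ to $\log L$, so the bounds on $L$ follow. Finally, each triple $(n,\theta,y)$ is processed in $(N/\epsilon)^C$ operations. ∎

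## 5 Proof of the lower bounds

By scaling we assume $\sigma=1$. For an integer $K$, set
$$b=\lceil(N/K)^{2/3}\rceil,\qquad m=Kb,$$
and, for a large integer $M$,
$$n_3=N-m,\qquad n_2=n_3-Mm,\qquad n_1=n_2-m,\qquad n_0=n_1-m.$$
For the bent ramp we take $x_*=vm\delta$.

In this section, $c$ and $C$ depend only on the parameters fixed in Theorem 3.5. They do not depend on $M$, whereas $C_M$ may. We first choose $M$ large, then $c_0$ small, and then assume that $N$ is large and
$$3\log N\le K\le c_0N.$$
Thus $\delta^2m^3\asymp K$, $b\ge6$, and $(M+4)m\delta$ is as small as we wish. Fixed powers of $N$ are absorbed in $e^{CK}$.

The observations in $(n_0,n_1]$ will encode a vector $u$. Those in $(n_1,n_2]$ will select which feature of $u$ affects a stopping threshold after date $n_3$. The long gap $(n_2,n_3]$ makes this effect small enough to be linearized.

### 5.1 Regularity of the continuation cost

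Let $\varphi$ be the density of $T$, so that $\varphi(t)\asymp t^\nu$ on $[0,H]$. Set $S_n=\mathbb P(T>n\delta)\ge c$ and $h_k(t)=F(v(k\delta-t)_+)\ge0$. Under $\mathbb P_\infty$, the $Y_k$ are i.i.d. standard Gaussian. Under $\mathbb P_t$, their means are $h_k(t)$ instead. Define
$$\mathcal L_n(t)=\exp\sum_{k\le n}\Big(Y_kh_k(t)-\tfrac12h_k(t)^2\Big),\qquad \rho_n(dt)=\mathbf 1_{t\le n\delta}\,\varphi(t)\mathcal L_n(t)\,dt,\qquad Z_n=\|\rho_n\|,$$
where $\|\cdot\|$ is the total variation norm. A change of measure gives
$$J=\mathbb E_\infty\Big[\beta\delta\sum_{n<\tau}Z_n+\alpha S_\tau\mathbf 1_{\tau\le N}\Big].$$
The optimal cost of continuing at date $n$ is a function $U_n(\rho_n)$. It satisfies $U_N=\beta\delta Z_N$ and
$$U_n=\beta\delta Z_n+\mathbb E_\infty\big[\min\{\alpha S_{n+1},U_{n+1}\}\mid Y_1,\dots,Y_n\big].\tag{2}$$
Set $D_n=U_n-\alpha S_n$. It is optimal to stop as soon as $D_n\ge0$, and telescoping (2) gives
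$$J-V=\mathbb E_\infty\Big[\sum_{n<\tau}D_n^++D_\tau^-\mathbf 1_{\tau\le N}\Big].\tag{3}$$

The process $(\rho_k)$ can be started at date $n$ from any finite measure $\rho$ on $[0,n\delta]$. Let $\tau_\rho$ be the first date $k>n$ with $D_k\ge0$, or $N+1$ if there is none. Set
$$a_\rho(t)=\beta\delta\,\mathbb E_t[\tau_\rho-n]\in[\beta\delta,2\beta H].$$
The cost of the rule $\tau_\rho$ is affine in the initial measure, with slope $a_\rho$. Hence
$$\int a_\rho\,d(\rho-\rho')\le U_n(\rho)-U_n(\rho')\le\int a_{\rho'}\,d(\rho-\rho').\tag{4}$$

**Lemma 5.1.** *Let $k\ge n_3$. For any initial measure, $D_k$ is continuous and nondecreasing in $Y_k$, with slope at least $c\delta^3$ on $[-N,\infty)$. Consequently,*
$$\mathbb P_\infty(|D_k|\le s)\le CN^3s+e^{-N^2/2}.\tag{5}$$
*If $n\ge n_3$ and $\|\rho-\rho'\|\le s$ with $s\ge e^{-N^2}$, then*
$$|a_\rho(t)-a_{\rho'}(t)|\le CN^2s^{1/4}\exp\Big(\tfrac12\sum_{k>n}h_k(t)^2\Big).\tag{6}$$

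**Proof.** The measure $\rho_k$ increases with $Y_k$. For $Y_k\ge-N$, its mass on $((k-1)\delta,k\delta]$ has derivative at least $c\delta^2$. The first claim follows from (4), and (5) follows by conditioning on the past.

For two initial measures, $\|\rho_k-\rho'_k\|$ is a nonnegative $\mathbb P_\infty$-martingale. It stays below $\sqrt s$ except with probability $\sqrt s$. In that case, $\tau_\rho\ne\tau_{\rho'}$ forces $|D_k|\le2\beta H\sqrt s$ for some $k>n$. By (5), $\mathbb P_\infty(\tau_\rho\ne\tau_{\rho'})\le CN^4\sqrt s$. Changing to $\mathbb P_t$ and applying the Cauchy–Schwarz inequality gives (6). ∎

### 5.2 Perturbations of the observations

Let $p=K$ for the ramp and $p=\lfloor m/3\rfloor$ for the bent ramp. Set $W=[(n_0-m)\delta,n_1\delta]$.

**Lemma 5.2.** *There are vectors $s(u,q)=s'(u)+s''(q)$, indexed by $u\in[0,1]^p$ and $q\in\{0,\dots,p\}$, with $s(0,0)=0$ and the following properties.*

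*(a) The vector $s'(u)$ is supported in $(n_0,n_1]$ and $s''(q)$ in $(n_1,n_2]$. One has $|s|^2\le CK$, and $\sum_{k\le n}s_kh_k(t)\le C$ for all $n$ and $t$.*

*(b) Set $\phi_u(t)=\langle s'(u),h(t)\rangle$ and $\chi_q(t)=\exp\langle s''(q),h(t)\rangle$. Then $\phi_u$ vanishes outside $W$, $\chi_q\le C$, and $|e^{\phi_u}-e^{\phi_{u'}}|\le C\|u-u'\|_\infty$.*

*(c) For every positive bounded measurable function $\omega$ on $W$,*
$$\max_q\Big|\int_W\omega\,\chi_q\,(e^{\phi_u}-e^{\phi_{u'}})\,dt\Big|\ge e^{-CK}\|u-u'\|_\infty\inf_W\omega.$$

**Proof.** Let $e_k$ have entries $1,-2,1$ at dates $k-1,k,k+1$, and zeros elsewhere. Let $\Delta_k(t)=(1-|t/\delta-k|)_+$. Then $\langle e_k,h\rangle$ equals $v\delta\Delta_k$ for the ramp and $v\delta(\Delta_k+\Delta_{k-m})$ for the bent ramp.

*The ramp.* Cut $(n_0,n_1]$ into $K$ cells of $b$ dates, and let $k_j=n_0+(j-1)b+\lfloor b/2\rfloor$. Take $s'(u)=\sum_ju_je_{k_j}$, and let $s''(q)$ equal $-q/(v\delta m^2)$ on $(n_1,n_2]$.

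The bound on $|s|^2$ follows from $\delta^2m^3\asymp K$. The rest of (a) and (b) holds because $s''\le0$, the functions $\Delta_{k_j}$ have disjoint supports, and a partial sum contains at most one incomplete triple.

On $[n_0\delta,n_1\delta]$ one has $\chi_q=\chi^q$, where $\chi(t)=e^{(t-\bar t)/(m\delta)}\in[e^{-2},1]$ and $\bar t=(n_1+\frac{m+1}2)\delta$. We use the classical sign-change argument for Chebyshev systems [8]. Choose $P(z)=\pm\prod(z-\chi(t'))$, the product being over a subset of the $K-1$ inner cell boundaries $t'$, so that $(u_j-u'_j)P(\chi)\ge0$ on cell $j$. The absolute values of its coefficients sum to at most $2^K$.

The support of $\Delta_{k_j}$ is at distance at least $ib\delta/4$ from the $i$-th boundary on either side. All factors have modulus at most $1$. So on this support
$$|P(\chi)|\ge\frac{(j-1)!\,(K-j)!}{(4e^2K)^{K-1}}\ge e^{-CK}.$$
The integrand of $\int\omega P(\chi)(e^{\phi_u}-e^{\phi_{u'}})$ is nonnegative. This integral is therefore at least $e^{-CK}v\delta^2\|u-u'\|_\infty\inf\omega$. Expanding $P$ proves (c).

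*The bent ramp.* Let $k_j=n_0+3j-1$ and $s'(u)=m^{-1}\sum_ju_je_{k_j}$. Take $s''(0)=0$ and $s''(q)=e_{k_q+m}$ for $q\ge1$. Then $|s|^2\le12$. All the functions $\Delta_{k_j-m}$, $\Delta_{k_j}$, $\Delta_{k_j+m}$ have disjoint supports, which gives (a) and (b) as before.

The product $(\chi_q-\chi_0)(e^{\phi_u}-e^{\phi_{u'}})$ vanishes outside the support of $\Delta_{k_q}$. There it has constant sign and modulus at least $m^{-1}v^2\delta^2\Delta_{k_q}^2|u_q-u'_q|$. Choose $q$ maximizing $|u_q-u'_q|$. Then the bound in (c) holds at this index or at index $0$. ∎

### 5.3 Sensitivity of the stopping boundary

We write $(y,z)$ for a history of length $n$ whose last observation is $z$.

**Lemma 5.3.** *There are a constant $A$ independent of $M$, a date $n\in(n_3,N]$, and a set $\mathcal B\subset\mathbb R^{n-1}$ with $\mathbb P_\infty(\mathcal B)\ge e^{-CK}$, such that the following holds. Put*
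$$R=A\sqrt K,\qquad \mu=e^{-AK},\qquad \vartheta=e^{-cM^3K}.$$
*For all $y\in\mathcal B$, $s=s(u,q)$ and $|z|\le R$:*

*(a) $D_k(y+s)\le-\mu/2$ for $k<n$, and $D_n(y+s,-R)<0<D_n(y+s,R)$;*

*(b) $\|\rho_n(y+s,z)-\rho_n(y,z)\|\le C\vartheta$;*

*(c) the density $\omega$ of $\rho_n(y,z)$ satisfies $\inf_W\omega\ge e^{-CM^3K}$ and $\sup_W\omega\le e^{CM^2K}\inf_W\omega$.*

**Proof.** *Step 1: choice of $n$ and $\mathcal B$.* Let $\eta>0$ be a small constant, fixed in Step 3 independently of $A$ and $M$. Partition $[0,H]$ into $O(\log N)$ intervals. The first is $[0,\delta]$, and a later interval with left endpoint $t$ has length $\min\{t,\eta,H-t\}$.

For each interval $E$, the martingale $\int_E\varphi\mathcal L_k\,dt$ stays at most $2\mathbb P(T\in E)$ for $k\le n_3$ with probability at least $1/2$. These events are decreasing in the observations. By Harris's inequality [7], decreasing events of independent variables are positively correlated. Their intersection $\mathcal H$ thus has probability at least $N^{-C}$.

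The average of $\log\mathcal L_N(t)$ over $[n_3\delta,H]$ is Gaussian, with mean at least $-CK$ and variance at least $cK$. It depends only on the observations after $n_3$. The event $\mathcal P$ that it exceeds $K$ therefore satisfies $\mathbb P_\infty(\mathcal H\cap\mathcal P)\ge e^{-CK}$. On $\mathcal P$, Jensen's inequality gives $Z_N\ge c\delta e^K\ge cN^2$, so $D_N>0$.

We further require
$$|Y_{j+1}+\dots+Y_k|\le A\sqrt{(k-j)K}\quad(0\le j<k\le N),\qquad |D_k|>\mu\quad(n_3<k\le N).\tag{7}$$
For $A$ large, Gaussian tail bounds and (5) show that this removes at most half of the probability.

On the remaining event there is a first date after $n_3$ with $D_k>0$. Let $n$ be its most likely value. Let $\mathcal B$ be the set of histories of length $n-1$ that extend with positive probability to this event, with this value of $n$. Then $\mathbb P_\infty(\mathcal B)\ge e^{-CK}$. For $y\in\mathcal B$,
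$$D_k(y)<-\mu\quad(n_3<k<n),\qquad D_n(y,R)>\mu.\tag{8}$$

*Step 2: old jump times.* Let $j=\lceil k-t/\delta\rceil\ge2$. Since $1\le F'\le2$, summation by parts and (7) give
$$\Big|\sum_{i\le k}Y_ih_i(t)\Big|\le C\sqrt{\delta^2j^3K},\qquad \sum_{i\le k}h_i(t)^2\asymp\delta^2j^3.\tag{9}$$
Replacing $Y_n$ by $z\in[-R,R]$ changes the first sum by at most $CR$. For $M$ large, it follows that $\mathcal L_k(t)\le\vartheta$ whenever $k\le n$ and $j\ge Mm$.

By Lemma 5.2(a), the shift $s$ multiplies $\mathcal L_k(t)$ by at most $C$, and leaves it unchanged for $t\ge n_2\delta$. This proves (b). With (4), it also shows that the shift changes $D_k$ by at most $C\vartheta\le\mu/2$ for $n_3\le k\le n$.

For $t\in W$ and $k=n$, one has $j\le(M+4)m$. The first sum in (9) is then $O(M^{3/2}K)$ and the second is $O(M^3K)$. As $t$ ranges over $W$, the second varies by at most $CM^2\delta^2m^3\le CM^2K$. Since $\varphi\asymp1$ on $W$, this proves (c).

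*Step 3: no early stopping.* Let $1\le k\le n_3$. On $\mathcal H$, the mass of $\rho_k(y)$ on $[k\delta-\eta,k\delta]$ is at most $C\eta(k\delta)^\nu$, with $C$ independent of $\eta$. The remaining mass is at most $\vartheta$, because $Mm\delta\le\eta$. By (2),
$$D_k(y+s)\le\beta\delta Z_k(y+s)-\alpha(S_k-S_{k+1})\le C\delta\big(\eta(k\delta)^\nu+\vartheta\big)-c\delta((k+1)\delta)^\nu.$$
This also holds for $k=0$, since $Z_0=0$. Take $\eta$ small, and then $A$ and $M$ large. We obtain $D_k(y+s)\le-c\delta^{1+\nu}\le-\mu$ for all $k\le n_3$.

*Step 4: the lower endpoint.* By (8) and Steps 2 and 3, claim (a) follows once we show $D_n(y,-R)\le-\delta$, since we may take $\mu\le\delta$. We know that $D_{n-1}(y)<0$. Using (2) and the monotonicity of $D_n$,
$$\min\{0,D_n(y,-R)\}\le\alpha(S_{n-1}-S_n)+\alpha e^{-R^2/2}-\beta\delta Z_{n-1}\le(C-\beta Z_{n-1})\delta.$$
This suffices if $\beta Z_{n-1}\ge C+1$.

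Otherwise $Z_n(y,-R)\le Z_{n-1}+1\le C$. The strategy that never stops then gives
$$U_n\le\beta m\delta(Z_n+1)\le\alpha S_N/2,$$
because $m\delta$ is small. Hence $D_n(y,-R)\le-\alpha S_N/2\le-\delta$. ∎

Fix $y\in\mathcal B$. By Lemmas 5.1 and 5.3(a), the function $z\mapsto D_n(y+s(u,q),z)$ has a unique zero $\zeta(u,q)$ in $[-R,R]$.

**Lemma 5.4.** *For all $u,u'\in[0,1]^p$,*
$$\max_q|\zeta(u,q)-\zeta(u',q)|\ge e^{-C_MK}\|u-u'\|_\infty.$$

**Proof.** Set $\zeta^\circ=\zeta(0,0)$ and $\rho^\circ=\rho_n(y,\zeta^\circ)$, and let $\omega$ be the density of $\rho^\circ$. Since $U_n\ge\beta\delta Z_n$, one has $\|\rho^\circ\|\le CN$.

By Lemmas 5.1 and 5.3(b), all the thresholds lie within $CN^3\vartheta$ of $\zeta^\circ$. For $z\in[-R,R]$ in this range, every $\rho=\rho_n(y+s(u,q),z)$ satisfies $\|\rho-\rho^\circ\|\le CN^4\vartheta$. By (4), $D_n$ is therefore $CN$-Lipschitz in $z$ on this range. Also $\sum_{k>n}h_k(t)^2\le CM^2K$ on $W$, so (6) gives
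$$\sup_W|a_\rho-a_{\rho^\circ}|\le e^{CM^2K}\vartheta^{1/4}.$$

For the same $q$ and $z$, the difference of the measures associated with $u$ and $u'$ has density
$$\omega\,e^{(z-\zeta^\circ)h_n}\chi_q\,(e^{\phi_u}-e^{\phi_{u'}}).$$
By (4), the difference of the corresponding values of $D_n$ equals
$$\int_Wa_{\rho^\circ}\,\omega\,\chi_q\,(e^{\phi_u}-e^{\phi_{u'}})\,dt$$
up to an error of at most $e^{CM^2K}\vartheta^{1/4}\|u-u'\|_\infty\sup_W\omega$.

Apply Lemma 5.2(c) to the weight $a_{\rho^\circ}\omega\ge\beta\delta\omega$. For some $q$, the integral has modulus at least $e^{-CK}\|u-u'\|_\infty\inf_W\omega$. By Lemma 5.3(c), the ratio of the error to this bound is at most $e^{(CM^2-cM^3)K}$. This is below $1/2$ for $M$ large.

Now take $z=\zeta(u,q)$. We obtain
$$|D_n(y+s(u',q),z)|\ge e^{-C_MK}\|u-u'\|_\infty,$$
and the Lipschitz bound in $z$ completes the proof. ∎

### 5.4 Proof of Theorem 3.5

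Consider an $L$-state detector. Let $X$ be the minimum of $1$ and the part of the sum in (3) incurred up to date $n$. Then $J-V\ge\mathbb E_\infty X$.

Fix $y\in\mathcal B$ and feed the detector the history $(y+s(u,q),z)$, with $|z|\le R$. Call $z$ *wrong* if $\mathbf 1_{\tau\le n}\ne\mathbf 1_{z>\zeta(u,q)}$. By Lemmas 5.1 and 5.3(a), a wrong $z$ gives
$$X\ge\min\{\mu/2,\ c\delta^3|z-\zeta(u,q)|\}\ge e^{-CK}|z-\zeta(u,q)|.$$

Let $\mathsf m(u)$ be the memory at date $n_1$, or an extra symbol if the detector has already stopped. It takes at most $L+1$ values. The set $\{z\in[-R,R]:\tau\le n\}$ depends only on $(\mathsf m(u),q)$. Write its Lebesgue measure as $R-\hat\zeta(\mathsf m(u),q)$.

The wrong values of $z$ then have measure at least $|\hat\zeta-\zeta|$. The Gaussian density is at least $e^{-CK}$ on $[-R,R]$. Integrating over the last observation gives
$$\mathbb E_\infty X(y+s(u,q),Y_n)\ge e^{-CK}|\hat\zeta(\mathsf m(u),q)-\zeta(u,q)|^2.\tag{10}$$

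Put $\varrho=(2L+2)^{-1/p}$. For a given value of $\mathsf m$, consider the $u$ with that value and with $\max_q|\hat\zeta-\zeta|<e^{-C_MK}\varrho/2$. By Lemma 5.4, they form a set of diameter at most $\varrho$ in the sup norm, hence of volume at most $\varrho^p$. These $L+1$ sets cover at most half of the cube.

Average (10) over uniform $u$ and $q$, and integrate over $y\in\mathcal B$. For some $(u,q)$ we get
$$\mathbb E_\infty X(Y+s(u,q))\ge e^{-C_MK}\varrho^2.$$
By a Gaussian change of measure and the Cauchy–Schwarz inequality, the left side is at most $e^{|s|^2/2}(\mathbb E_\infty X)^{1/2}$. Since $|s|^2\le CK$ and $M$ is now fixed, there is a constant $C_*$ such that
$$J-V\ge e^{-C_*K}(2L+2)^{-4/p}.\tag{11}$$

Choose $K=\lfloor c_1\min\{N,\log(1/\epsilon)\}\rfloor$ with $c_1=\min\{c_0,1/(2C_*)\}$. If the constant in the theorem is large enough, then $K\ge3\log N$ and $\ell\le2\log(1/\epsilon)$. For an $\epsilon$-optimal detector, (11) yields
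$$\log(2L+2)\ge\frac p8\log(1/\epsilon).$$
For the ramp, $p=K$. For the bent ramp, $p\ge(KN^2)^{1/3}/4$. Both claims follow. ∎

## 6 Conclusion

For analytic one-jump models with separated modes, filters with $O(\log(N/\epsilon))$ moving atoms give both the value and a strategy to accuracy $\epsilon$. In the range of Theorem 3.5, the logarithm of the resulting grid size has the optimal order. For Lipschitz models with separated modes, a window of past observations has the optimal worst-case order in the same range.

The lower bounds concern the number of memory states. They do not restrict running time, nor strategies that store real numbers, such as the candidate strategy of [1], which we have not analysed. We do not know whether the bound of Theorem 3.4 under (A1–2) alone is sharp.
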